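# Failure Exponents in AI Retraining Dynamics: the Worst Case for Myopic Users, and Almost Every Instance for Farsighted Users

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system that is greedily retrained on its users' feedback can settle on a suboptimal policy. Banihashem, Collina, Immorlica, Lucier and Slivkins proved that this has probability at least $\exp(-\Theta(n_0|I||A|))$ whenever a suboptimal answer policy exists. Here $I$ and $A$ are the sets of intents and answers, $n_0$ is the number of initial samples per intent and answer, and rewards are Bernoulli with means bounded away from 0 and 1. Under the same assumptions we raise the bound to $e^{-n_0\Gamma}$, up to a factor polynomial in $n_0$. The exponent $\Gamma$ is explicit and is smaller than theirs on every instance. The bound holds however the users behave.

We prove two tightness results. For almost every instance, $\Gamma$ is the exact exponent for optimal farsighted users, who know the instance, see the training data and may skip rounds. For myopic, best-responding users we find the exact worst-case exponent under two tie-breaking rules. Its order is $|I||A|$ for uniform tie-breaking, but only $|I|(1+|A|/K)$ for lowest-index tie-breaking when the intents start evenly spread over $K$ prompts.

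## 1. Introduction

A deployed AI model is often updated on the feedback that its own answers receive. It learns nothing about answers it does not give, so a few misleading early samples can keep a good answer out of use forever. The prompt interface complicates this. The same answer can be offered under several prompts, and the users decide whose feedback each prompt collects.

Banihashem et al. [1] introduced a stylized model of this loop. They showed that *optimization failure*, a permanent shortfall from the best Nash equilibrium, has positive probability on every non-degenerate instance. For mean rewards in $[\alpha,1-\alpha]$, their proof gives the lower bound $\alpha^{n_0|I||A|}$. They remove the factor $|A|$ when some answer is required for optimality, and give further bounds for games with a group structure. They prove no upper bounds on the failure probability.

We ask how likely failure really is, and obtain three results in the same reward model.

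**(i) A stronger bound for every non-degenerate instance (Theorem 3).** We put a price on hiding a set of answers at a prompt, and let $\Gamma$ be the least total price of excluding all optimal policies. Under any user behavior, failure has probability at least $\exp(-n_0\Gamma-O(\log n_0))$.

**(ii) The exact worst case for best-responding users (Theorem 5).** With uniform tie-breaking, the bound in (i) is attained in the worst case. With lowest-index tie-breaking, the worst-case exponent is smaller, and we compute it too. For a balanced start, this improves the exponent of [1] on every instance by a factor of order at least $\min(K,|A|)$.

**(iii) A matching upper bound for almost every instance, with farsighted users (Theorem 8).** Informed users who may skip rounds can bring the failure probability down to $4^Ke^{-n_0\Gamma}$, in the sense of an infimum over strategies. If each prompt starts with at least two intents, we determine this infimum up to a constant factor.

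The main difficulty is in (iii). Finding out whether an answer is usable at a prompt can irreversibly commit the prompt to that answer. We show that the tests can be ordered so that these commitments do no harm.

**RELATED WORK: greedy bandits.** Banihashem et al. [2] lower-bound the failure probability of the greedy bandit algorithm by combining anti-concentration for the good arm with a martingale bound for the bad arm. Our single-prompt estimate follows that template and uses reward tapes as they do. Later work treats structured bandits [10] and agents who control short episodes and may skip rounds [3]. Zhou, Li and Wang [12] analyze regularized greedy policies through running minima and exponential changes of measure, which we also use. In those models an arm has a fixed reward distribution. Here the users choose that distribution, and optimality is a joint property of all prompts.

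**Steering a learner.** Strategic classification [6] and performative prediction [9] study data that reacts to the deployed model, and [11] studies steering a learner through one's own play. The attacks of Jun et al. [8] promote a target arm by dragging down its competitors. Our strategy borrows this idea, but alters no reward: it only chooses who sends a prompt. Tests that force a commitment also appear in stochastic matching [5], where the aim is an approximately maximum matching. We need to match every required answer, and rely on Hall's theorem [7].

## 2. Model and Preliminaries

**The retraining game.** We use the model of [1]. There are intents $I$, answers $A$ and prompts $[K]$, with $|I|,|A|,K\ge2$. Giving answer $a$ to intent $i$ yields an independent Bernoulli reward $r(i,a)$ with mean $\mu_{i,a}\in[\alpha,1-\alpha]$, where $0<\alpha<1/2$. A prompting policy $\pi_H:I\to[K]$ and an answer policy $\pi_D:[K]\to A$ have common utility $u(\pi_H,\pi_D)=\sum_i\mu_{i,\pi_D(\pi_H(i))}$.

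**Designer learning.** A surjective initial prompting policy splits $I$ into sets $I^0_p$ of sizes $w_p$. Each pair $(p,a)$ starts with $n_0$ samples from every intent in $I_p^0$, so $N_p=n_0w_p$ samples in total. Its *estimate* is the average of all its samples so far.

In each round the designer plays, at each prompt, an answer with the largest estimate. Ties are resolved by any rule that depends only on the past. The users see this policy and choose prompts. An intent that sends $p$ adds one sample to the pair played at $p$.

**User behavior.** *Myopic* users, as in [1], send each intent to a prompt whose current answer is best for it. A general *user strategy* may depend on $\mu$, the current answer policy and the whole history, including the initial samples. It may also let an intent skip a round, which yields no reward and no sample. Myopic behavior is a special case.

**Benchmark.** The largest utility $u^*$ is also the value of the best Nash equilibrium. An answer policy is *optimal* if it attains $u^*$ with some prompting policy. An instance is *non-degenerate* if some answer policy is not optimal. This is the hypothesis of [1, Theorem 2].

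**Notation.** Let
$$\ell_a=\min_i\mu_{i,a},\qquad h_a=\max_i\mu_{i,a},\qquad m_{p,a}=\frac1{w_p}\sum_{i\in I_p^0}\mu_{i,a}.$$
For each $a$, fix a *worst intent* attaining $\ell_a$ and a *best intent* attaining $h_a$. The lower-tail rate of the initial estimate of $(p,a)$ is
$$J_{p,a}(y)=\sup_{\lambda\ge0}\Big(-\sum_{i\in I_p^0}\ln\mathbb E\,e^{\lambda(y-r(i,a))}\Big).$$
It is non-increasing in $y$ and vanishes exactly when $y\ge m_{p,a}$.

Let $\mathrm{kl}(y,\mu)$ be the Bernoulli relative entropy. Let $\mathrm{kl}_+(y,\mu)$ equal $\mathrm{kl}(y,\mu)$ if $y<\mu$, and $0$ otherwise. Finally, set
$$\kappa=\mathrm{kl}(\alpha,1-\alpha)=(1-2\alpha)\ln\tfrac{1-\alpha}{\alpha}<\ln\tfrac1\alpha .$$
Asymptotic notation in our theorems refers to $n_0\to\infty$ with everything else fixed.

## 3. Optimization Failures

**Definition 1 ([1])** $\mathtt{FAIL}$ *is the event that the limit superior of the time-averaged utility is below $u^*$.*

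Whoever sends a prompt, answer $b$ earns at least $\ell_b$ in expectation. So $b$ can stay ahead forever of any answer whose estimate starts below $\ell_b$. For $S\subsetneq A$, let
$$y(S)=\max_{b\notin S}\ell_b,$$
and call a maximizer the *guard* of $S$.

**Definition 2 (Trap)** *A* trap *is a family of sets $S_p\subsetneq A$, $p\in[K]$, such that every optimal answer policy has $\pi_D(p)\in S_p$ for some $p$. Its* price *is*
$$\sum_{p}\sum_{a\in S_p}J_{p,a}\big(y(S_p)\big).$$
*Let $\Gamma$ be the least price of a trap.*

Every non-degenerate instance has a trap: take a non-optimal $\pi_D$ and $S_p=A\setminus\{\pi_D(p)\}$.

**Theorem 3** *Consider a non-degenerate instance with cheapest trap $(S_p)$. For every $n_0\ge1$ and every user strategy,*
$$\mathbb P[\mathtt{FAIL}]\ \ge\ e^{-n_0\Gamma}\prod_{p\in[K]}\Big(\frac{\alpha^5}{16N_p^{3/2}}\Big)^{|S_p|}.$$

**Proof sketch.** At each prompt, place a threshold about $1/N_p$ below $y(S_p)$. Exponential tilting bounds the probability that all of $S_p$ starts at or below it. The guard's samples dominate an i.i.d. Bernoulli$(y(S_p))$ sequence, whatever the users do. So the guard stays above the threshold with probability at least $\alpha/N_p$. See Appendix B.1. ■

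**Corollary 4** *For every non-degenerate instance:*

*(a) $\Gamma\le\kappa|I|(|A|-1)$.*

*(b) If every optimal answer policy uses answer $a$, then with $y=y(\{a\})$,*
$$\Gamma\le\sum_{i}\mathrm{kl}_+(y,\mu_{i,a})\le\min\Big\{\kappa|I|,\ \sum_i\frac{(\mu_{i,a}-y)_+^2}{\alpha(1-\alpha)}\Big\}.$$

*(c) If every optimal answer policy uses $K$ distinct answers, then $\Gamma\le2\kappa|I|(|A|-1)/K$.*

Parts (a) and (b) strictly improve the exponents $|I||A|\ln(1/\alpha)$ and $|I|\ln(1/\alpha)$ obtained in [1, Theorems 2 and 9]. They also imply those theorems for every $n_0$, because $\alpha^5/(16N_p^{3/2})\ge e^{-cN_p}$ for a constant $c=c(\alpha)$. In (b), only intents that value $a$ above $y$ contribute, and each contributes at most a multiple of its squared gap.

**Failure via Abandoned Prompts.** Myopic users can also fail by leaving a prompt unused, so that an overestimate there is never corrected. How much this matters in the worst case depends on how ties between prompts are broken. Under the *uniform* rule, each intent draws a uniformly random best prompt afresh in each round. Under the *lowest-index* rule, it takes the first best prompt. Define
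$$\chi=\min_{x\in[\alpha,1-\alpha]}\big[\mathrm{kl}(x,\alpha)+(|A|-1)\,\mathrm{kl}(x,1-\alpha)\big].$$
Taking $x=1-\alpha$ shows that $\chi\le\kappa$.

**Theorem 5** *Fix $I,A,K,\alpha$ and the initial prompting policy. For myopic users, the infimum of $\mathbb P[\mathtt{FAIL}]$ over non-degenerate instances is $\exp(-n_0E\pm O(\log n_0))$, where*
$$E=\begin{cases}\kappa|I|(|A|-1)&\text{under the uniform rule},\\ \kappa w_1(|A|-1)+\chi(|I|-w_1)&\text{under the lowest-index rule}.\end{cases}$$

Thus the order $|I||A|$ cannot be lowered simultaneously for all instances and tie-breaking rules. For the lowest-index rule with $w_1=|I|/K$, however, every non-degenerate instance has exponent at most $\kappa|I|(1+|A|/K)$.

**Proof sketch.** Under the lowest-index rule, lock prompt 1 on one answer and let the same answer start on top everywhere else. All users then send prompt 1, and the other prompts never change. For both rules, the extremal instance has one answer of mean $\alpha$, and all its other answers have mean $1-\alpha$. See Appendix B.3. ■

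## 4. Farsighted Users

Users share the designer's objective, so they have a reason to steer it. Let $\Phi(n_0)$ be the infimum of $\mathbb P[\mathtt{FAIL}]$ over all user strategies. We show that Theorem 3 gives the exact exponent of $\Phi$ for almost every instance.

**Definition 6 (Regular instance)** *An instance is* regular *if:*

- *the means $\mu_{i,a}$ are pairwise distinct;*
- *all policy pairs of utility $u^*$ give each intent $i$ the same answer $a^*(i)$;*
- *$m_{p,a}\ne\ell_b$ for all $p$ and all $a\ne b$.*

Irregular instances lie in finitely many hyperplanes, so they have Lebesgue measure zero. In a regular instance, let $A^*$ be the range of $a^*$, and call its members *required*. An answer policy is optimal exactly when its range contains $A^*$. In particular, regular instances are non-degenerate.

A *block* is a pair $(S,P)$ with $\emptyset\ne S\subseteq A^*$, $S\ne A$, $P\subseteq[K]$ and $|P|=K-|S|+1$. Hiding $S$ at the prompts of $P$ leaves too few prompts for $S$.

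**Proposition 7** *For a regular instance,*
$$\Gamma=\min_{\text{blocks }(S,P)}\ \sum_{p\in P}\sum_{a\in S}J_{p,a}\big(y(S)\big).$$

Let $\nu$ be the least number of nonzero terms in this sum among the minimizing blocks.

**Theorem 8** *Consider a regular instance.*

*(a) For every $n_0\ge1$, $\Phi(n_0)\le4^Ke^{-n_0\Gamma}$. Hence $\Phi(n_0)=\exp(-n_0\Gamma\pm O(\log n_0))$.*

*(b) If $w_p\ge2$ for all $p$, then $\Phi(n_0)=\Theta\big(n_0^{-\nu/2}e^{-n_0\Gamma}\big)$.*

*(c) If $\Gamma=0$, then $\Phi(n_0)\to1$.*

So regular instances come in two kinds. Either some strategy makes failure exponentially unlikely in $n_0$, or every strategy fails with probability tending to one.

**Proof sketch.** Users explore a prompt by lowering its estimates through the levels $\ell_b$, from the highest down. A required answer that reaches the top is first fed by its best intent, until it has enough samples to make later noise negligible. If it sinks during this feeding, the deviation is no cheaper than the same deviation in the initial data.

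Below level $\ell_b$, a successful test of $b$ commits the prompt, since $b$ can no longer be reliably pushed back down. We therefore test only at prompts outside the neighborhood of a largest most-deficient set in Hall's condition, and always at the least explored such prompt. This either matches all required answers to prompts, or exhibits a block whose pairs have all deviated. See Appendix C. ■

**Scope of the results.** The table lists the exact exponents that we obtain.

| Users | Instances | Exponent |
|---|---|---|
| Myopic, uniform ties | worst case | $\kappa\lvert I\rvert(\lvert A\rvert-1)$ |
| Myopic, lowest-index ties | worst case | $\kappa w_1(\lvert A\rvert-1)+\chi(\lvert I\rvert-w_1)$ |
| Optimal farsighted, may skip | every regular instance | $\Gamma$ |

We do not determine the exponent for myopic users instance by instance. For them Theorem 3 is a lower bound on the failure probability, and the lowest-index rule shows that they can fail more often. We also leave open the exact exponent for farsighted users who cannot skip rounds, and for irregular instances.

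## References

[1] K. Banihashem, N. Collina, N. Immorlica, B. Lucier, and A. Slivkins. Failure modes in AI retraining dynamics. NExT-Game Workshop at ICML, 2026.

[2] K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425. Preliminary version in NeurIPS 2023.

[3] K. Banihashem, N. Collina, and A. Slivkins. Bandit social learning with exploration episodes. arXiv:2602.05835, 2026.

[4] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Annals of Mathematical Statistics*, 31:1015–1027, 1960.

[5] K. Costello, P. Tetali, and P. Tripathi. Matching with commitments. arXiv:1205.1721, 2012.

[6] M. Hardt, N. Megiddo, C. Papadimitriou, and M. Wootters. Strategic classification. In *ITCS*, 2016.

[7] P. Hall. On representatives of subsets. *Journal of the London Mathematical Society*, 10:26–30, 1935.

[8] K.-S. Jun, L. Li, Y. Ma, and X. Zhu. Adversarial attacks on stochastic bandits. In *NeurIPS*, 2018.

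[9] J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *ICML*, 2020.

[10] A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010, 2025.

[11] H. Zhang, S. Du, and R. Dong. A controllability perspective on steering follow-the-regularized-leader learners in games. arXiv:2603.27081, 2026.

[12] K. Zhou, M. L. Li, and K. Wang. The greedy advantage in finite-horizon bandits. arXiv:2607.29375, 2026.

# APPENDICES

## Appendix A. Reward Tapes and Deviation Bounds

Give each pair $(p,a)$ its own tape of independent uniform variables $U_1,U_2,\dots$ on $[0,1]$. If the pair's $s$-th sample, counting the initial ones, comes from intent $i$, set it to $\mathbf 1\{U_s\le\mu_{i,a}\}$. Within a round, intents are served in a fixed order. The intent is determined before $U_s$ is read, so the process has the correct law.

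By the strong law of large numbers, the following holds almost surely.

**(LLN)** If a pair receives infinitely many samples, and all but finitely many have mean $\mu$, then its estimate tends to $\mu$.

For $s\ge N_p$, let $x_{p,a}(s)$ be the estimate that $(p,a)$ would have after $s$ samples if all non-initial samples came from the best intent for $a$. This *favorable path* takes rational values and tends to $h_a$. The pair *dips to $y$* if $\inf_s x_{p,a}(s)\le y$. Let $q_{p,a}(y)$ be the probability of this event. Dips of different pairs are independent, and $q_{p,a}$ is right-continuous.

We use four standard facts.

- **(T1)** Ville's inequality: a nonnegative supermartingale reaches $[1,\infty)$ with probability at most its initial mean.
- **(T2)** The running averages of nonnegative i.i.d. variables with mean $m$ reach $[c,\infty)$ with probability at most $m/c$. This is Doob's inequality for reverse martingales.
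- **(T3)** A sum of $N$ independent Bernoulli variables has a log-concave mass function. Its largest atom is at least $1/(4\sqrt N)$, since Chebyshev's inequality puts mass $3/4$ on at most $3\sqrt N$ integers.
- **(T4)** $\frac1{N+1}e^{-N\mathrm{kl}(k/N,\mu)}\le\mathbb P[\mathrm{Bin}(N,\mu)=k]\le e^{-N\mathrm{kl}(k/N,\mu)}$.

The next two lemmas use the classical tilting method, as in [4]. Fix $(p,a)$, write $N=N_p$ and $J=J_{p,a}$, and let $X$ be the sum of the pair's initial samples.

**Lemma 9** *Let $y\in[\alpha,1-\alpha]$ and $k=\max\{0,\lfloor Ny\rfloor-1\}$. Then $\alpha\le Ny-k<2$, and*
$$\mathbb P[X\le k]\ge\frac{\alpha^4}{16\sqrt N}\,e^{-n_0J(y)}.$$

**Proof** If $Ny\ge1$, then $Ny-k\in[1,2)$. Otherwise $Ny-k=Ny\in[\alpha,1)$.

Let $f$ be the mass function of $X$, and note that $k<N$. If $f(k+1)\le f(k)$, then $f$ has a mode in $[0,k]$, and (T3) gives the claim.

Otherwise define $\lambda>0$ by $e^\lambda=f(k+1)/f(k)$. The tilted law $\tilde f(x)=f(x)e^{-\lambda x}/\mathbb Ee^{-\lambda X}$ is again that of a sum of $N$ independent Bernoulli variables. It satisfies $\tilde f(k)=\tilde f(k+1)$, so $k$ is a mode. By (T3) and the definition of $J$,
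$$f(k)=\tilde f(k)\,e^{-\lambda(Ny-k)}\,\mathbb Ee^{\lambda(Ny-X)}\ge\frac{e^{-2\lambda}}{4\sqrt N}\,e^{-n_0J(y)}.$$
To bound $\lambda$, write $X=\sum_sX_s$ with means $\mu_s$. Then
$$(k+1)f(k+1)=\sum_s\frac{\mu_s}{1-\mu_s}\,\mathbb P[X=k,\ X_s=0]\le\frac N\alpha f(k).$$
Since $2(k+1)\ge k+2>N\alpha$, we get $e^\lambda\le2/\alpha^2$. ■

**Lemma 10** *For $y\in[0,1]$ we have $q_{p,a}(y)\le e^{-n_0J(y)}$. If $0<y<m_{p,a}$, then $q_{p,a}(y)=O\big(n_0^{-1/2}e^{-n_0J(y)}\big)$.*

**Proof** We may assume $y<m_{p,a}$. Since the favorable path tends to $h_a>y$, a dip almost surely means that $x_{p,a}(s)\le y$ for some $s$.

Let $\psi(\lambda)=\sum_{i\in I^0_p}\ln\mathbb Ee^{\lambda(y-r(i,a))}$, and let $\beta(\lambda)$ be the value of $\mathbb Ee^{\lambda(y-r(i,a))}$ at the best intent. For $\lambda\ge0$ the best intent minimizes this expectation, so $\psi(\lambda)<0$ implies $\beta(\lambda)<1$. Whenever $\beta(\lambda)\le1$, the process
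$$M_s=\exp\big(\lambda s(y-x_{p,a}(s))\big),\qquad s\ge N,$$
is a supermartingale with initial mean $e^{n_0\psi(\lambda)}$. A dip forces some $M_s\ge1$. Applying (T1) and optimizing over $\lambda$ gives the first claim.

If $y>0$, then $\psi$ attains its minimum $-J(y)<0$ at some $\lambda_*>0$. By continuity there is $\lambda'>\lambda_*$ with $\beta(\lambda')\le1$. Put $W=X-Ny$. Conditionally on $X$, (T1) bounds the dip probability by $\min\{1,e^{-\lambda'W}\}$. Passing to the law $\tilde{\mathbb P}$ with density $e^{-\lambda_*W+n_0J(y)}$ gives
$$q_{p,a}(y)\le e^{-n_0J(y)}\ \tilde{\mathbb E}\min\big\{e^{\lambda_*W},\,e^{-(\lambda'-\lambda_*)W}\big\}.$$
The minimum decays geometrically in $|W|$, so its sum over all integer values of $X$ is $O(1)$. Under $\tilde{\mathbb P}$, the variable $X$ has an independent $\mathrm{Bin}(n_0,\tilde\mu)$ summand with fixed $\tilde\mu\in(0,1)$. Hence all its atoms are $O(n_0^{-1/2})$, and the second claim follows. ■

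## Appendix B. Proofs for Section 3

### B.1. Proof of Theorem 3

**Lemma 11** *Fix a prompt $p$ and a nonempty $S\subsetneq A$. There is an event, determined by the tapes of $p$, on which no answer in $S$ is ever played at $p$ under any user strategy. Its probability is at least*
$$\prod_{a\in S}\frac{\alpha^5}{16N_p^{3/2}}\,e^{-n_0J_{p,a}(y(S))}.$$

**Proof** Let $b$ be the guard of $S$ and $y=\ell_b$. Take $k$ from Lemma 9 and set $z=k/N_p$, so that $y-z\ge\alpha/N_p$.

On the tape of $(p,b)$ define $\xi_s=\mathbf 1\{U_s\le y\}$. The $s$-th sample of $(p,b)$ is at least $\xi_s$, whichever intent supplies it. By (T2) applied to $1-\xi_s$, all running averages of $(\xi_s)$ exceed $z$ with probability at least
$$1-\frac{1-y}{1-z}\ge y-z\ge\frac\alpha{N_p}.$$

Intersect this event with the events that each $a\in S$ has initial estimate at most $z$. These events use different tapes, so Lemma 9 gives the stated probability. On the intersection, the estimate of $b$ always exceeds $z$. By induction on the round, no $a\in S$ is ever played or updated at $p$. ■

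Apply Lemma 11 at every prompt with $S_p\ne\emptyset$. The events are independent. On their intersection the designer never plays an optimal policy. There are finitely many policies, and skipping cannot increase utility. So every round falls short of $u^*$ by at least a fixed positive amount, and $\mathtt{FAIL}$ occurs. ■

### B.2. Proof of Corollary 4

A supremum of a sum is at most the sum of the suprema. Hence, for $y\ge\alpha$,
$$J_{p,a}(y)\le\sum_{i\in I_p^0}\mathrm{kl}_+(y,\mu_{i,a})\le\kappa w_p.\tag{1}$$
Part (a) follows because $|S_p|\le|A|-1$.

For (b), use the trap with $S_p=\{a\}$ for all $p$, together with $\mathrm{kl}(y,\mu)\le(\mu-y)^2/(\mu(1-\mu))$.

For (c), fix any answer $b$. Put $S_p=A\setminus\{b\}$ at the two prompts with the smallest $w_p$, and $S_p=\emptyset$ elsewhere. A policy avoiding these sets repeats $b$, so they form a trap. The two prompts have total weight at most $2|I|/K$. ■

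### B.3. Proof of Theorem 5

**Lower bounds.** For the uniform rule, use Theorem 3 and Corollary 4(a). The resulting bound is uniform over instances.

For the lowest-index rule, let $b$ be an answer used by some non-optimal policy. The constant policy $b$ is then also non-optimal. By Lemma 11 and (1), prompt 1 plays $b$ forever with probability at least $\exp(-n_0\kappa w_1(|A|-1)-O(\log n_0))$.

Let $x$ attain $\chi$. For $p\ge2$, put $k=\lfloor N_px\rfloor$. Require the initial sum of $(p,b)$ to exceed $k$, and all other initial sums at $p$ to be at most $k$. By stochastic domination and (T4), this has probability at least
$$\mathbb P[\mathrm{Bin}(N_p,\alpha)=k+1]\cdot\mathbb P[\mathrm{Bin}(N_p,1-\alpha)=k]^{|A|-1}\ge e^{-N_p\chi-O(\log n_0)}.$$
The events at different prompts are independent. If they all occur, every prompt plays $b$ in round 1, every intent sends prompt 1, and no other prompt is updated. This repeats forever, so $\mathtt{FAIL}$ occurs.

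**Upper bounds.** Let one answer $c$ have mean $\alpha$ for every intent, and let all other means be $1-\alpha$. Call a round *bad* if every prompt plays $c$. All other rounds have utility $u^*$, so $\mathtt{FAIL}$ requires infinitely many bad rounds. For $a\ne c$, every estimate of $(p,a)$ lies on its favorable path, and $J_{p,a}(y)=w_p\,\mathrm{kl}_+(y,1-\alpha)$.

Suppose $p$ is used in infinitely many bad rounds. By (LLN), the estimate of $(p,c)$ tends to $\alpha$, and it is the largest estimate at $p$ in those rounds. So every $(p,a)$ with $a\ne c$ dips to $\alpha$. Call this last event $D_p$. By Lemma 10,
$$\mathbb P[D_p]\le e^{-N_p(|A|-1)\kappa}.$$

Under the uniform rule, each prompt is used with conditional probability at least $1/K$ in each bad round. By the conditional Borel–Cantelli lemma, $\mathtt{FAIL}$ almost surely implies every $D_p$. These events are independent, which gives the first case.

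Under the lowest-index rule, prompt 1 is used in all bad rounds, so $\mathtt{FAIL}$ implies $D_1$. It also implies that each $p\ge2$ plays $c$ at some time. The first time it does, $(p,c)$ still has its initial estimate. So all other pairs at $p$ dip to that value. This event depends only on the tapes of $p$. By (T4) and Lemma 10, its probability is at most
$$\sum_{k=0}^{N_p}\exp\Big(-N_p\big[\mathrm{kl}(\tfrac k{N_p},\alpha)+(|A|-1)\,\mathrm{kl}_+(\tfrac k{N_p},1-\alpha)\big]\Big)\le(N_p+1)e^{-N_p\chi}.$$
The last step holds because moving $k/N_p$ to the nearest point of $[\alpha,1-\alpha]$ increases neither term. Multiplying over prompts gives the second case. ■

## Appendix C. Proofs for Section 4

### C.1. Proof of Proposition 7

Given a block, put $S_p=S$ on $P$ and $S_p=\emptyset$ elsewhere. An optimal policy uses all of $S$, and only $|S|-1$ prompts lie outside $P$. So this is a trap, and its price is the displayed sum.

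Conversely, given a trap, join $a\in A^*$ to $p$ when $a\notin S_p$. Since $S_p\ne A$, a matching covering $A^*$ would extend to an optimal policy avoiding the trap. So there is no such matching, and by Hall's theorem some nonempty $S\subseteq A^*$ has fewer than $|S|$ neighbors. Hence $S\subseteq S_p$ on a set $P$ of $K-|S|+1$ prompts, and $(S,P)$ is a block. For $p\in P$ we have $y(S_p)\le y(S)$. As $J_{p,a}$ is non-increasing, the block's sum is at most the trap's price. ■

### C.2. The Steering Strategy

**Lemma 12** *For every regular instance and every $n_0\ge1$,*
$$\Phi(n_0)\le\sum_{\text{blocks }(S,P)}\ \prod_{p\in P}\prod_{a\in S}q_{p,a}\big(y(S)\big).$$

**Proof** Order the answers $b_1,\dots,b_{|A|}$ so that $y_d:=\ell_{b_d}$ is strictly decreasing. Let $B_d=\{b_1,\dots,b_d\}$ and $B_0=\emptyset$. For $a\in A^*$, let $C_a=\{i:a^*(i)=a\}$, and let $v_a$ be the average of $\mu_{i,a}$ over $C_a$.

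Replacing $a$ by another answer $b$ in an optimal pair strictly lowers utility, by regularity. Hence $v_a>\ell_b$ for all $b\ne a$. It follows that $v_a>y_1$ for required $a\ne b_1$. If $b_1$ is required, then $v_{b_1}\ge y_1$. Also $h_a>y_1$ for every required $a$; for $a=b_1$ this holds because the means are distinct and $|I|\ge2$.

**Step 1: Parameters.** Fix $\delta>0$. Put $z_d=y_d+\varepsilon$ for $d\le|A|$, and $z_{|A|+1}=-1$. Choose $\varepsilon>0$ so that:

- $z_1,\dots,z_{|A|}$ are irrational, and $z_2<y_1$;
- $h_a>z_1$ for all required $a$;
- $v_a>z_1$ for all required $a\ne b_1$.

Such an $\varepsilon$ can be taken arbitrarily small. Let $\mathtt{BAD}$ be the event that, for some block $(S,P)$, all pairs in $P\times S$ dip to $y(S)+\varepsilon$.

The favorable path of a required answer is rational and has a limit above $z_1$. So it almost surely keeps a positive distance from every $z_d$. Choose $\rho\in(0,\varepsilon/2)$ so that, with probability at least $1-\delta$, all these distances are at least $3\rho$. Call this event $\mathtt{SEP}$.

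For $a\in A^*$, consider a random walk from $0$ with i.i.d. steps distributed as
$$\sum_{i\in C_a}\big(r(i,a)-v_a+2\rho\big).\tag{2}$$
Its drift is positive, so its infimum is almost surely finite. Choose an integer $Q>\max\{n_0|I|,1/\rho\}$ so that each such walk stays above $-\rho Q$ with probability at least $1-\delta/K$.

**Step 2: Exploring one prompt.** A required answer becomes *secure* at $p$ the first time it has at least $Q$ samples there and an estimate above $z_1$. It keeps this label afterwards.

Each prompt has a *depth*, initially 0. A *descent* at a prompt $p$ of depth $d$ is allowed when $B_d\subseteq A^*$ and no member of $B_d$ is secure at $p$. It repeats the following round as long as the largest estimate at $p$ exceeds $z_{d+1}$.

> Let $a$ be the answer played at $p$. If $a$ is required and not secure at $p$, its best intent sends $p$. Otherwise its worst intent sends $p$. All other intents skip.

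If a member of $B_d$ becomes secure, the descent stops at once and that answer *captures* $p$. The depth stays $d$, and no further descent is made at $p$. If the descent ends without a capture, the depth becomes $d+1$.

A descent almost surely ends. An answer fed infinitely often by its best intent would become secure, after which that feeding stops. An answer fed by its worst intent lies outside $B_d$, so those samples have mean at most $y_{d+1}<z_{d+1}$. By (LLN), this too can happen only finitely often. For $d=|A|$ the descent must end in a capture, so depths never exceed $|A|$.

A required answer that is not secure has followed its favorable path. Therefore, between descents, an uncaptured prompt of depth $d\ge1$ has three properties.

- **(P1)** All its estimates are at most $z_d$. Every required answer that is not secure there dips to $z_d$, and on $\mathtt{SEP}$ its estimate is at most $z_d-3\rho$.
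- **(P2)** Every secure answer has estimate at least $z_d-\rho$. Indeed, its last update either made it secure, or started above $z_d$ and lowered it by at most $1/Q$.
- **(P3)** All members of $B_{d-1}$ are required and not secure.

Now suppose $a$ captures a prompt of depth $d$, so that $d\ge1$. All estimates were at most $z_d$ when that descent began. While one estimate is above $z_d$, no other is updated. Hence:

- **(P4)** The estimate of $a$ exceeds $z_1$, and all others are at most $z_d$. On $\mathtt{SEP}$, the members of $B_d\setminus\{a\}$ have estimates at most $z_d-3\rho$.

**Step 3: Assigning prompts.** We claim that, outside $\mathtt{BAD}$, finitely many descents assign the required answers to distinct prompts. Each answer will either have captured its prompt or be secure at an uncaptured one.

First descend once at every prompt. No capture occurs, since $B_0=\emptyset$. We then maintain the set $R$ of unassigned answers and the set $O$ of unassigned prompts, initially $A^*$ and $[K]$. The prompts in $O$ are uncaptured, $|O|\ge|R|$, and the following invariant holds.

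> **(Inv)** For each $p\notin O$ there is an index $g$ with $b_g\notin R$ such that all pairs $(p,a)$, $a\in R$, dip to $z_g$.

Join $a\in R$ to $p\in O$ when $a$ is secure at $p$, and write $\mathcal N$ for neighborhoods in this graph. If a matching covers $R$, use it and stop.

Otherwise choose $S\subseteq R$ maximizing $|S|-|\mathcal N(S)|$, and of largest size among the maximizers. By Hall's theorem $|\mathcal N(S)|<|S|$, so $D=O\setminus\mathcal N(S)$ is nonempty. For nonempty $T\subseteq R\setminus S$, the set $S\cup T$ is not a maximizer. This gives $|\mathcal N(T)\cap D|\ge|T|+1$. By Hall's theorem again,
$$R\setminus S\text{ can be matched into }D\setminus\{p\}\text{ for every }p\in D.\tag{3}$$

Let $p\in D$ have the least depth, say $d$. No member of $S$ is secure at any prompt of $D$. So by (P1),
$$\text{all pairs in }D\times S\text{ dip to }z_d.\tag{4}$$

*Case 1: $B_d\not\subseteq S$.* Let $j\le d$ be the least index with $b_j\notin S$, so that $z_j=y(S)+\varepsilon$. By (4), all pairs in $D\times S$ dip to $z_j$. At a prompt outside $O$, the index in (Inv) satisfies $g\ge j$, so all answers of $S$ dip to $z_j$ there too. This covers every prompt outside $\mathcal N(S)$, and there are at least $K-|S|+1$ of them. Thus $\mathtt{BAD}$ occurs. In this case the users give up and act myopically.

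*Case 2: $B_d\subseteq S$.* A descent at $p$ is allowed, and we perform it. If there is no capture, we repeat with the updated graph.

If $b_g\in B_d$ captures $p$, assign $b_g$ to $p$ and assign $R\setminus S$ as in (3). Remove these prompts from $O$, replace $R$ by $S\setminus\{b_g\}$, and repeat. The difference $|O|-|R|$ is unchanged. The removed prompts lie in $D$ and $z_d\le z_g$, so by (4) they satisfy (Inv) with index $g$. Prompts removed earlier still satisfy (Inv), because $R$ has only shrunk.

Each occurrence of Case 2 increases a depth or shrinks $R$. So the procedure ends, which proves the claim.

**Step 4: Holding the optimum.** Suppose the assignment is complete. Call its pairs *targets*. From now on the users act as follows.

> If every assigned prompt plays its target answer, each intent $i$ sends the prompt assigned to $a^*(i)$. Otherwise, pick one assigned prompt that plays a different answer $b$. The worst intent for $b$ sends that prompt, and all others skip.

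Rounds of the first kind have utility $u^*$. We show that, on $\mathtt{SEP}$ and outside an event of probability $\delta$, only finitely many rounds are of the second kind.

Fix a target $(p,a)$, and let $d$ be the depth of $p$. Put $g=d$, except that $g=2$ when $a=b_1$ and $d=1$. Then $v_a>z_g$, by the choice of $\varepsilon$. On $\mathtt{SEP}$, properties (P1)–(P4) give the following at the start of this step:

- the estimate of $(p,a)$ is at least $z_g-\rho$ and rests on at least $Q$ samples;
- every $b\ne a$ either has $\ell_b\le y_g$, or has estimate at most $z_g-3\rho$ at $p$.

Consider the sum of $r-(z_g-2\rho)$ over all samples $r$ of $(p,a)$. It starts at $\rho Q$ or more, and it changes only in rounds of the first kind. Each change is at least a step of the form (2), drawn from unread tape entries. By the choice of $Q$ and a union bound, outside an event of probability $\delta$ every target's estimate stays above its value $z_g-2\rho$ forever.

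In that case, an answer with estimate at most $z_g-3\rho$ is never played at $p$. Any other $b\ne a$ receives only samples of mean $\ell_b\le y_g<z_g-2\rho$. By (LLN) it receives finitely many, since otherwise it would eventually stay below the target. Each round of the second kind adds one such sample, so there are finitely many of these rounds.

**Step 5: Conclusion.** This strategy fails with probability at most $\mathbb P[\mathtt{BAD}]+2\delta$. By independence of the tapes,
$$\mathbb P[\mathtt{BAD}]\le\sum_{(S,P)}\prod_{p\in P}\prod_{a\in S}q_{p,a}\big(y(S)+\varepsilon\big).$$
Let $\delta$ and $\varepsilon$ tend to $0$, and use the right-continuity of $q_{p,a}$. ■

### C.3. Proof of Theorem 8

**(a)** There are at most $2^{|A^*|}2^K\le4^K$ blocks. By Lemma 10 and Proposition 7, each term in Lemma 12 is at most $e^{-n_0\Gamma}$. Theorem 3 gives the matching lower bound.

**(b)** By Lemma 10, each minimizing block contributes $O(n_0^{-\nu/2}e^{-n_0\Gamma})$ to Lemma 12. The other blocks contribute exponentially less.

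For the lower bound, take a minimizing block $(S,P)$ with $\nu$ nonzero terms. Let $b$ be the guard of $S$ and $y=\ell_b$. We sharpen the proof of Lemma 11 at each $p\in P$, keeping its threshold $z$ and its variables $\xi_s$.

Consider the requirement that $a\in S$ starts at or below $z$. If $m_{p,a}>y$, Lemma 9 gives it probability $\Omega(n_0^{-1/2}e^{-n_0J_{p,a}(y)})$. Otherwise $m_{p,a}<y$ by regularity, and the probability tends to 1 because $z\to y$.

It remains to keep the guard above $z$ with constant probability. Since $w_p\ge2$ and the means are distinct, $\gamma=(m_{p,b}-y)/2$ is positive. With probability tending to 1, the guard's initial sum is at least $N_p(y+\gamma)$.

Put $\theta=8(y-z)\ge8\alpha/N_p$. Hoeffding's lemma gives
$$\mathbb Ee^{\theta(z-\xi_s)}\le e^{-\theta(y-z)+\theta^2/8}=1.$$
So by (T1),
$$\mathbb P\Big[\exists t:\ \sum_{N_p<s\le t}(z-\xi_s)\ge\gamma N_p\Big]\le e^{-\theta\gamma N_p}\le e^{-8\alpha\gamma}<1 .$$
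This event is independent of the initial sum. If it does not occur and the initial sum is at least $N_p(y+\gamma)$, the guard stays above $z$ forever under every strategy. Multiplying over the independent tapes gives $\Phi(n_0)=\Omega(n_0^{-\nu/2}e^{-n_0\Gamma})$.

**(c)** By Proposition 7 and regularity, some block $(S,P)$ has $m_{p,a}<y(S)$ throughout $P\times S$. Fix $z$ strictly between the largest of these means and $y(S)$. With probability tending to 1, all initial estimates in the block are below $z$.

By the strong law, also with probability tending to 1, the running averages of the guard's variables $\xi_s$ exceed $z$ from sample $N_p$ onward, at every $p\in P$. On these two events no answer of $S$ is ever played at a prompt of $P$, whatever the users do. Hence $\Phi(n_0)\to1$. ■
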